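# Publishable Similarity Search from Ternary Locality Sensitive Hashing in the Generic Group Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Shinde, Goel, Gupta and Dutta showed that a wildcard symbol lets locality sensitive hashing escape its lower bounds, provided that special hardware (a TCAM) does the matching. We show that the wildcard has a second use, which needs no hardware. It yields a Euclidean near neighbor index that can be published without a secret key and reveals only what ball queries to the database reveal.

We work in the generic group model, with points of bounded precision. For every constant $c>1$ and every database, the index finds points within distance $1$ of a query. The output of any reader who performs polynomially many group operations can be simulated, in unbounded time, from polynomially many ball queries of radius $c$. This index has one row per point, and a query scans the rows. For $c>\sqrt2$ we also give an index of polynomial size whose query time is polynomial in the length of a point and the security parameter. Its simulation error has an additional term $n^{-\omega(1)}$, where $n$ is the number of points.

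As a consequence we obtain, in the same model, a reusable fuzzy extractor for every Euclidean source that gives negligible mass to all balls of radius $c$. We also prove that no such index exists in the random oracle model, against readers limited only in their number of oracle calls. The main tool is a list recovery theorem for ternary hashing that holds for all $c>1$.

## 1. Introduction

Similarity search is routinely run on face embeddings, medical records and private documents. Whoever holds the index holds these vectors, and a stored embedding can often be inverted [20]. For exact search there is a standard remedy. A password file stores a cryptographic hash of each entry, so its reader can test guesses and do nothing else. We ask for the same guarantee for near neighbor search in high dimension.

The natural attempt applies a cryptographic hash to the bucket names of a locality sensitive hash (LSH) [16]. This inherits the limits of LSH. At a constant approximation factor, the collision probabilities of near and far pairs are polynomially related [19]. If an honest query succeeds after polynomially many trials, then so does a stranger. Constructions of this type accordingly tolerate only a vanishing fraction of errors [9].

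Shinde, Goel, Gupta and Dutta [21] removed this polynomial relation. Their ternary locality sensitive hashing (TLSH) maps points to words over $\{0,1,*\}$, where $*$ matches everything. At width about $\kappa^{c^2/(c^2-1)}$, near points match with constant probability and far points match with probability $2^{-\kappa}$. Matching is no longer an equality test, so they delegate it to a ternary content addressable memory (TCAM).

We instead treat a wildcard as an erasure. Erasures can be corrected by linear algebra, and linear algebra can be done in the exponent of a cryptographic group. This is the idea of the pattern matching obfuscator of Bishop et al. [5], and it lets us lock one TCAM row.

A lock alone does not give privacy, because a dishonest reader need not present the hash of a point. She can test any large enough set of positions. If she knows enough positions to be safe, she can add the others one at a time and read the whole row. She might know such positions from a rough location of the point, which any real data distribution supplies.

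Our main technical result (Theorem 1) rules this out. For a suitable TLSH family, the points that pass *any* large test lie in polynomially many balls of radius $c$, for any constant $c>1$. Every dishonest test can therefore be answered from ball queries. This leads to three results.

1. **A publishable index** in the generic group model (Theorem 4). It has $n$ rows for every $c>1$. For $c>\sqrt2$, a version of polynomial size answers a query with one table lookup. Nothing is assumed about the database.
2. **Reusable keys from noisy vectors** in the same model (Corollary 6). We assume only that no reading can be guessed to within distance $c$.
3. **An impossibility result for hashing alone** (Theorem 7). With a random oracle in place of the group, even a one-point index is not private, for any constant $c$.

Since a reader can run queries, no index can hide the points within distance $1$ of a location she chooses. Our guarantee reaches any constant radius above that. The degrees of our polynomials grow as $c$ approaches $1$, or $\sqrt2$ for the fast index, and we make no claim of practicality.

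### 1.1 Organization

Section 2 defines the model. Section 3 constructs the hash family. Section 4 builds the index and the fuzzy extractor. Section 5 proves the lower bound. Section 6 discusses related work, and Section 7 concludes.

## 2. Preliminaries

The near radius is normalized to $1$. Data points and honest queries lie in a public set $X\subset\mathbb R^d$, which consists of vectors of $b$-bit integers multiplied by a common factor at most $1$. The security parameter is $\kappa$, and
$$\Lambda=\kappa+db\ \ge\ \kappa+\log|X|.$$
We write $\log$ for the binary logarithm. Hidden constants, including the degrees in $\mathrm{poly}(\cdot)$, may depend on $c$. As in [21], algorithms may sample Gaussians and use real arithmetic.

A *record* is a point of $X$ together with a payload of a fixed length, at most $\Lambda$ bits. A *database* is a set of $n$ records with distinct points. In particular $\log n\le\Lambda$.

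**Definition 1 ($(1,c)$-NN index).** An index is a pair of algorithms. *Publish* turns a database into a public string. *Search* receives only this string and a query $y\in X$. It may output only records of the database within distance $c$ of $y$, and it must output one if some record is within distance $1$. The failure probability is taken for each fixed database and query.

**Definition 2 (Generic group model [22]).** Let $p\ge2^\kappa$ be a prime of $O(\Lambda)$ bits. A random injection $a\mapsto[a]$ assigns to the elements of $\mathbb Z_p$ labels from a set of at least $4p^2$ strings. All parties receive $[1]$. They may call an oracle that maps $[a],[a']$ to $[a\pm a']$ and rejects invalid labels.

**Definition 3 (Privacy).** A *ball query* at $z\in\mathbb R^d$ returns all records within distance $c$ of $z$. A *reader* is an algorithm that receives the published string. An index is *$(Q,q,\delta)$-private* if every reader making $Q$ oracle calls has a simulator with the following property. The simulator receives only $n$ and the public parameters, and makes at most $q$ ball queries. For every database, the outputs of the reader and the simulator are within statistical distance $\delta$.

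Neither the reader nor the simulator is limited in running time. This is a form of virtual grey box security [6].

For $h:X\to\{0,1,*\}^w$, we call the elements of $\{1,\dots,w\}\times\{0,1\}$ *positions* and put
$$A(x)=\{(j,\beta):h_j(x)=\beta\},\qquad \bar A(y)=\{(j,\beta):h_j(y)=1-\beta\}.$$
The words $h(x)$ and $h(y)$ match in a TCAM exactly when $A(x)\cap\bar A(y)=\emptyset$.

Besides the Chernoff–Hoeffding bounds, we use two classical inequalities.

* **Slepian's inequality [23].** Let $Z,Y$ be centered Gaussian vectors with unit variances and $\mathbb E Z_iZ_j\le\mathbb E Y_iY_j$ for all $i,j$. Then $\Pr[\max_i Z_i\le\tau]\le\Pr[\max_i Y_i\le\tau]$.
* **Hypercontractivity [8].** For $f$ on the uniform Boolean cube, let $T_\rho f(x)$ be the mean of $f(y)$, where $y$ is obtained by flipping each bit of $x$ independently with probability $(1-\rho)/2$. Then $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$.

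## 3. Design and Analysis of a List Recoverable TLSH Family

Each hash function first maps $X$ to a unit sphere, using random Fourier features [24]:
$$\varphi(x)=D^{-1/2}\big(\cos\langle\omega_i,x\rangle,\ \sin\langle\omega_i,x\rangle\big)_{i\le D},\qquad \omega_i\sim\mathcal N(0,2\theta I_d).$$
It then draws independent standard Gaussian vectors $g_1,\dots,g_w\in\mathbb R^{2D}$ and sets
$$h_j(x)=\begin{cases}1&\text{if }\langle g_j,\varphi(x)\rangle>\tau,\\ 0&\text{if }\langle g_j,\varphi(x)\rangle<-\tau,\\ *&\text{otherwise.}\end{cases}$$
As in [21], a band of wildcards separates the $0$ region from the $1$ region.

**Theorem 1.** *Fix $c>1$ and $\eta>0$. One can choose the parameters above and an integer $k\ge1$, with $D=O(\Lambda)$ and $w=O(\Lambda^{c^2/(c^2-1)+\eta})$, so that the following hold.*

*(a) Let $x,y\in X$ with $\|x-y\|\le1$. With probability at least $1/2$, we have $A(x)\cap\bar A(y)=\emptyset$ and $|\bar A(y)|>k$.*

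*(b) With probability at least $1-2^{-\kappa}$, for every set $S$ of more than $k$ positions, the set*
$$K_S=\{x\in X:A(x)\cap S=\emptyset\}$$
*is covered by $L=\mathrm{poly}(\Lambda)$ balls of radius $c$.*

The analysis in [21] controls tests of the form $S=\bar A(y)$. Part (b) controls all large sets $S$, even those chosen after seeing $h$. The exponent of the width is the same as in [21] up to $\eta$, with $\Lambda$ in place of $\log n$.

We will show that $K_S$ cannot contain many points at pairwise distance about $\sqrt2c$. This immediately gives a cover of radius about $\sqrt2c$. The next lemma removes the factor $\sqrt2$. It is a robust form of Jung's theorem, and its recentering step is familiar from data dependent hashing [1].

**Lemma 2.** *Let $0<c_0<c$, $\delta=1-c_0^2/c^2$ and $m\ge2$. Suppose a finite set $K\subset\mathbb R^d$ has no $m$ points at pairwise distance at least $\sqrt2c_0$. Then $K$ is covered by $m^{1+\lceil3/\delta^2\rceil}$ balls of radius $c$.*

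*Proof.* Call a set *separated* if its pairwise distances are at least $\sqrt2c_0$. A maximal separated subset of $K$ gives a cover by fewer than $m$ balls of radius $\sqrt2c_0$.

Consider the points of $K$ in a ball of radius $R\ge c$, and move its center to the origin. Those with $\|x\|^2\le(1-\delta/2)R^2$ lie in one smaller ball. Among the others choose a maximal separated subset, which has at most $m-1$ points. Each of these other points $x$ has a chosen point $v$ with $\|x-v\|^2<2c_0^2\le2(1-\delta)R^2$. Hence
$$\langle x,v\rangle\ge(1-\delta/2)R^2-(1-\delta)R^2=\delta R^2/2,$$
and
$$\|x-\tfrac\delta2v\|^2\le R^2-\tfrac{\delta^2}2R^2+\tfrac{\delta^2}4R^2=(1-\delta^2/4)R^2.$$
So the ball can be replaced by $m$ balls of squared radius $(1-\delta^2/4)R^2$. The squared radius starts below $2c^2$, so it falls to $c^2$ or less within $\lceil3/\delta^2\rceil$ rounds. ∎

**Proof of Theorem 1.** *Constants.* Choose $c_0\in(1,c)$ with $c_0^2/(c_0^2-1)<c^2/(c^2-1)+\eta$. As $\theta\to0$, the ratio $(1-e^{-\theta c_0^2})/(e^{-\theta}-e^{-\theta c_0^2})$ tends to $c_0^2/(c_0^2-1)$. We can therefore fix $\theta,\sigma,\rho$ with
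$$e^{-\theta c_0^2}<\sigma<\rho<e^{-\theta},\qquad\frac{1-\sigma}{\rho-\sigma}<\frac{c^2}{c^2-1}+\eta.\tag{1}$$

The inner product $\langle\varphi(x),\varphi(y)\rangle$ is an average of $D$ independent variables in $[-1,1]$ with mean $e^{-\theta\|x-y\|^2}$. By Hoeffding's inequality and a union bound, for some $D=O(\Lambda)$ the following hold for all $x,y\in X$, except with probability $2^{-\kappa-3}$:
$$\|x-y\|\le1\Rightarrow\langle\varphi(x),\varphi(y)\rangle\ge\rho,\qquad\|x-y\|\ge\sqrt2c_0\Rightarrow\langle\varphi(x),\varphi(y)\rangle\le\sigma^2.\tag{2}$$
Fix a map $\varphi$ satisfying (2).

*Parameters.* Let $\bar F$ be the upper tail of $\mathcal N(0,1)$. As functions of $\tau$, define
$$\alpha=\bar F(\tau),\quad u=\frac{\tau+\sigma(\tau+1)}{\sqrt{1-\sigma^2}},\quad m=\Big\lceil\frac{\ln(8/\alpha)}{\bar F(u)}\Big\rceil,\quad w=\Big\lceil\frac{36m\Lambda}\alpha\Big\rceil,\quad k=\lfloor\alpha w\rfloor.$$
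Since $\ln(1/\bar F(s))=s^2/2+O(s)$ for $s\ge1$,
$$\ln w=\ln\Lambda+\frac{\tau^2}2\Big(\frac{1+\sigma}{1-\sigma}+1\Big)+O(\tau)=\ln\Lambda+\frac{\tau^2}{1-\sigma}+O(\tau).$$
Let $\tau\ge3$ be the least integer with
$$2w\,e^{-\tau^2/(1-\rho)}\le1/8.\tag{3}$$
It exists because $\sigma<\rho$, and it satisfies $\tau^2\le(1+o(1))\frac{(1-\rho)(1-\sigma)}{\rho-\sigma}\ln\Lambda$. Then (3) gives $w\le\Lambda^{(1-\sigma)/(\rho-\sigma)+o(1)}$. By (1), this is within the claimed width.

*Part (a).* A mismatch in coordinate $j$ requires $|\langle g_j,\varphi(x)-\varphi(y)\rangle|>2\tau$. By (2) this Gaussian has variance at most $2(1-\rho)$. So by (3) some mismatch occurs with probability at most $1/8$. The size $|\bar A(y)|$ is binomial with mean $2\alpha w$, and is at most $k$ with probability at most $e^{-\alpha w/4}\le e^{-9}$. Together with the failure of (2), these probabilities sum to less than $1/2$.

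*Part (b).* Fix $x_1,\dots,x_m\in X$ at pairwise distance at least $\sqrt2c_0$. Call a position *free* if it lies in no $A(x_i)$. The position $(j,1)$ is free when all the variables $Z_i=\langle g_j,\varphi(x_i)\rangle$ are at most $\tau$.

Put $Y_i=\sigma N_0+\sqrt{1-\sigma^2}N_i$, where $N_0,\dots,N_m$ are independent standard Gaussians. If $N_0>-\tau-1$ and $N_i\ge u$, then $Y_i>\tau$. By (2) and Slepian's inequality,
$$\Pr[(j,1)\text{ is free}]\le\bar F(\tau+1)+(1-\bar F(u))^m\le e^{-\tau}\alpha+\alpha/8\le\alpha/4.$$
The same bound holds for $(j,0)$ by symmetry.

If more than $k$ positions are free, then for some $\beta$ more than $\alpha w/2$ of the positions $(j,\beta)$ are free. Different $j$ are independent, so this has probability at most $2e^{-\alpha w/12}\le2e^{-3m\Lambda}$. A union bound over at most $|X|^m$ tuples gives total probability at most $2^{1-3\kappa}\le2^{-\kappa-1}$.

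Outside this event, no $K_S$ with $|S|>k$ contains such a tuple, because all of $S$ would be free. Since $m\le w$, Lemma 2 covers $K_S$ by $\mathrm{poly}(\Lambda)$ balls of radius $c$. ∎

## 4. Private Approximate Similarity Search

### 4.1 Locking a TCAM row

Fix $\eta=1$, take $p>2w$, and identify the positions with $1,\dots,2w\in\mathbb Z_p$. The following lock is the construction of Bishop et al. [5], with its threshold set to $k$.

* **Locking a bit $\beta$ at a point $x$.** Draw a fresh $h$ from Theorem 1. Draw a uniform polynomial $f$ over $\mathbb Z_p$ of degree at most $k$ with $f(0)=\beta$. Let $e_s=f(s)$ for each position $s\notin A(x)$, and let $e_s$ be independent and uniform for $s\in A(x)$. Output $h$ and $[e_1],\dots,[e_{2w}]$.
* **A blank lock** consists of a fresh $h$ and $2w$ independent uniform group elements.
* **Opening with $y$.** If $|\bar A(y)|>k$, take its first $k+1$ positions and interpolate to $0$ by Lagrange's formula, using group operations. If the result is $[0]$ or $[1]$, output that bit. In all other cases, fail.

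If the chosen positions avoid $A(x)$, the result is $[\beta]$. If they meet $A(x)$ or the lock is blank, the result is uniform, because the Lagrange coefficients are nonzero.

A *box* at $x$ holds a message of at most $2\Lambda$ bits, with $\kappa$ independent locks per bit. A blank box consists of blank locks. By Theorem 1(a), for each fixed $y$ the following hold except with probability $\mathrm{poly}(\Lambda)2^{-\kappa}$: the box opens if $\|x-y\|\le1$, it yields no wrong message, and a blank box does not open.

**Lemma 3.** *Consider an array of $N$ independent locks, where lock $i$ is either blank or holds $\beta_i$ at $x_i$. An array query at $z$ returns $(i,x_i,\beta_i)$ for all non-blank locks with $\|x_i-z\|\le c$. Put $T=2wN+Q+1$. Every reader making $Q$ group calls has a simulator that makes at most $T^2NL$ array queries and has error at most $4T^22^{-\kappa}$ on every such array.*

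*Proof.* We may assume $T\le p$, since otherwise the bound is trivial. The hash functions do not depend on the data, so the simulator draws them itself. Except with probability $N2^{-\kappa}$, they all satisfy Theorem 1(b). Fix such functions.

The vector $e^{(i)}\in\mathbb Z_p^{2w}$ underlying lock $i$ is uniform on an affine subspace $V_i$. So $e=(e^{(i)})_{i\le N}$ is uniform on $V=\prod_iV_i$. Each label that the reader receives is the label of an affine form in $e$, and there are at most $T$ such forms.

Consider a *formal game* that never samples $e$. A new form receives the label of an earlier form if the two agree on all of $V$. Otherwise it receives a random string not seen before. Strings that were never issued are rejected.

The forms in this game are independent of $e$. Two forms that differ on $V$ agree at $e$ with probability at most $1/p$. In the real game, each string that was never issued is valid with probability at most $1/p$. The two games can be coupled to coincide until one of these events occurs. Their outputs are therefore within distance $(T^2/2+2Q)/p$.

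To run the formal game, the simulator must decide at most $T^2$ times whether a form
$$a+\sum_i\langle v_i,e^{(i)}\rangle$$
vanishes on $V$. As $V$ is a product, this happens exactly when each $\langle v_i,e^{(i)}\rangle$ is constant on $V_i$ and the constants sum to $-a$. For $v_i\ne0$, let $S$ be its support.

* If $|S|\le k$, the coordinates of $e^{(i)}$ in $S$ are independent and uniform. The term is not constant.
* If $|S|>k$, the simulator computes the $L$ balls covering $K_S$ for the hash function of lock $i$, and queries their centers. If lock $i$ is reported, the simulator knows $V_i$ and evaluates the term on it. If not, lock $i$ is blank or $S$ meets $A(x_i)$. In either case some coordinate in $S$ is uniform and independent of the rest, so the term is not constant.

Thus the simulator runs the formal game exactly. The errors sum to at most $4T^22^{-\kappa}$. ∎

### 4.2 The $(1,c)$-NN problem

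**Algorithm A (one row per point).**

* **Publish.** Put each record in a box at its own point, and output the boxes in random order.
* **Search.** Try to open every box with $y$, and report the opened records within distance $c$.

For the second algorithm let $c>\sqrt2$ and $n\ge2$. Fix $\varepsilon\in(0,1/2)$ with $r=1+3\varepsilon<c/\sqrt2$, and put $R=1+2\varepsilon$. We rescale Theorem 1 so that boxes open within distance $r$, while the covering balls still have radius $c$. The constant $C$ and the capacity $B=\mathrm{poly}(\Lambda)$ are fixed in the analysis.

**Algorithm B (one lookup).**

* **Buckets.** Let $t=\lceil C\log n\rceil$. Draw a $t\times d$ matrix $G$ with independent Gaussian entries of mean $0$ and variance $1/t$. Each point $v$ of the grid $(\varepsilon/\sqrt t)\mathbb Z^t$ names a bucket, consisting of the records with $\|Gx-v\|\le R$. By a volume argument, a record lies in $O(1/\varepsilon)^t$ buckets. Hence the number of nonempty buckets is at most some power of two $M=n^{O(1)}$ that does not depend on the data.
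* **Thinning.** A record is *kept* in a bucket unless that bucket contains a lexicographically smaller point within distance $c$ of it.
* **Publish.** Map bucket names to $M$ cells by a $\kappa$-wise independent hash function. Each cell has $\kappa B$ slots. For every bucket and every record kept in it, place a fresh box for the record in a random unused slot of that bucket's cell. Fill the other slots with blank boxes. If a cell overflows, make all boxes blank. Output $G$, the hash function and the table.
* **Search.** Round $Gy$ to the nearest grid point and try every box in its cell. Report an opened record within distance $c$, if there is one.

Bucket names have $\mathrm{poly}(\Lambda)$ bits unless an entry of $G$ exceeds $2^\Lambda$ in absolute value. We count that event, of probability at most $\mathrm{poly}(\Lambda)2^{-\kappa}$, as an overflow.

**Theorem 4.** *In the generic group model the following hold for every $Q$, with $q=\mathrm{poly}(n,Q,\Lambda)$.*

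1. ***One row per point.*** *For every constant $c>1$, Algorithm A is a $(1,c)$-NN index with size and query time $n\cdot\mathrm{poly}(\Lambda)$. Its failure probability is $\mathrm{poly}(n,\Lambda)2^{-\kappa}$, and it is $(Q,q,q2^{-\kappa})$-private.*
2. ***One lookup.*** *For every constant $c>\sqrt2$, Algorithm B is a $(1,c)$-NN index with size and preprocessing time $\mathrm{poly}(n,\Lambda)$ and query time $\mathrm{poly}(\Lambda)$. Its failure probability is at most $1/n+\mathrm{poly}(n,\Lambda)2^{-\kappa}$, and it is $(Q,\ q,\ n^{-\sqrt{\log\Lambda}}+q2^{-\kappa})$-private.*

The buckets in part 2 are those of the classical polynomial space structure of [16]; see also [18]. The new difficulty is their load. A reader who knows one point could notice that it was displaced from a bucket, and so learn about a distant part of the database. Thinning makes displacement a local event. We must then show that thinned buckets are small, with failure probability below every inverse polynomial. A first moment bound on pairs does not give this.

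**Lemma 5.** *There is a constant $\ell_0\ge2$ such that the following holds for all large enough $C$ and all integers $\ell\ge\ell_0$. With probability at least $1-n^{-\ell}$, every bucket keeps at most $2^{O(\ell^2)}$ records.*

*Proof.* We exclude two events and then count.

*Distant pairs.* The chi-square tail bound gives $\Pr[\|Gv\|^2\le s\|v\|^2]\le(es)^{t/2}$ for $0<s<1$ and $v\ne0$. So two points at distance at least $\Delta=4R\cdot2^\ell$ share a bucket with probability at most $2^{-\ell t}$. For $C\ge4$, some such pair in the database shares a bucket with probability at most $n^{2-4\ell}\le n^{-\ell}/2$.

*Thick simplices.* Call $(x_0,\dots,x_\ell)$ *thick* if each $x_i$ with $i\ge1$ is at distance at least $r$ from the affine span of its predecessors. Let $\bar x$ be the mean of such a tuple. Let $\lambda_1,\dots,\lambda_\ell$ be the nonzero eigenvalues of the Gram matrix of the vectors $x_i-\bar x$.

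These are also the eigenvalues of $(I-\frac1{\ell+1}J)\Gamma$, where $J$ is the $\ell\times\ell$ all-ones matrix and $\Gamma$ is the Gram matrix of $x_1-x_0,\dots,x_\ell-x_0$. Hence $\prod_i\lambda_i\ge r^{2\ell}/(\ell+1)$. Let $\lambda$ be their geometric mean. Since $R<r$, there are constants $s<1$ and $\ell_0$ with $(\ell+1)R^2\le s\ell\lambda$ whenever $\ell\ge\ell_0$.

If the tuple lies in one bucket, then $\Xi=\sum_i\|G(x_i-\bar x)\|^2\le(\ell+1)R^2$. The variable $t\,\Xi$ is a sum of independent $\chi^2_t$ variables with weights $\lambda_i$. For $a>0$, convexity of $z\mapsto\ln(1+ae^z)$ gives
$$\mathbb E\,e^{-at\Xi/2}=\prod_i(1+a\lambda_i)^{-t/2}\le(1+a\lambda)^{-\ell t/2}.$$
Markov's inequality with $a\lambda=1/s-1$ yields
$$\Pr[\Xi\le s\ell\lambda]\le(se^{1-s})^{\ell t/2}\le n^{-4\ell}$$
for large $C$. So some thick tuple of the database lies in one bucket with probability at most $n^{1-3\ell}\le n^{-\ell}/2$.

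*Counting.* Suppose neither event occurs, and consider the points kept in one bucket. Their pairwise distances exceed $c$ and are less than $\Delta$. A greedy search among them for a thick tuple stops after at most $\ell$ points. So they all lie within distance $r$ of an affine subspace $H$ of dimension less than $\ell$.

Put $\zeta^2=(c^2-2r^2)/2>0$. Split the points into $O(1+\Delta/\zeta)^\ell=2^{O(\ell^2)}$ classes whose projections to $H$ have diameter at most $\zeta$. Within a class, the components orthogonal to $H$ have norm at most $r$ and squared distances above $c^2-\zeta^2=2r^2+\zeta^2$. Their pairwise inner products are therefore below $-\zeta^2/2$. The squared norm of their sum is nonnegative, so a class has at most $1+2r^2/\zeta^2$ points. ∎

**Proof of Theorem 4.** *Part 1.* Correctness follows from a union bound over the boxes. For privacy, run the simulator of Lemma 3 and answer each array query with one ball query. When a record first appears, assign it a uniformly random unused row. This samples the random order lazily and exactly.

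*Part 2.* Take $\ell=\max(\ell_0,\lceil\sqrt{\log\Lambda}\rceil)$, and let $B=2^{O(\ell^2)}=\mathrm{poly}(\Lambda)$ be the bound of Lemma 5. The time and size bounds follow. By $\kappa$-wise independence, some cell receives $\kappa$ nonempty buckets with probability at most $M\binom M\kappa M^{-\kappa}\le M/\kappa!$. So an overflow has probability at most $n^{-\ell}+\mathrm{poly}(n,\Lambda)2^{-\kappa}$.

For correctness, let $x$ be a record within distance $1$ of $y$. For large $C$, the chi-square bounds give two facts, except with probability $1/(2n)$:

* $\|G(x-y)\|\le1+\varepsilon$;
* $\|G(x'-y)\|>1+\frac52\varepsilon$ for every record $x'$ with $\|x'-y\|>r$.

Rounding moves $Gy$ by at most $\varepsilon/2$. So the bucket of the query contains $x$, and all its records are within distance $r$ of $y$. Its lexicographically first record is kept, and that box opens. Adding the probability of an overflow, where $n^{-\ell}\le1/(2n)$, and the errors of the boxes gives the stated bound.

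For privacy, the simulator draws $G$ and the hash function and runs the simulator of Lemma 3. It answers an array query at $z$ as follows.

1. It makes the ball query at $z$, and then a ball query at each returned point $x$.
2. From the records within distance $c$ of $x$, it determines the buckets in which $x$ is kept.
3. To each new pair of a kept record and a bucket, it assigns a random unused slot of the appropriate cell. It then reports the locks of the records returned at $z$.

Whether there is an overflow depends only on the database, $G$ and the hash function. When there is none, the real placement is an independent uniform injection in each cell. An array answer depends only on the slots of the records it reports, so this procedure samples the placement lazily and exactly. Each array query costs at most $n+1$ ball queries. The total error is that of Lemma 3 plus the probability of an overflow. ∎

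### 4.3 Reusable keys from noisy vectors

A fuzzy extractor [12] turns a reading $x$ into a key and a public helper string. The key can be recovered from the helper and any reading within distance $1$ of $x$. We take a uniform $\kappa$-bit key, and as helper a box at $x$ that holds it.

**Corollary 6.** *Fix $c>1$. Let readings $x_1,\dots,x_N\in X$ and side information $Z$ have any joint distribution that is independent of the group labels and of the coins of the scheme. Suppose that for every $i$,*
$$\mathbb E_Z\max_{z\in\mathbb R^d}\Pr[\|x_i-z\|\le c\mid Z]\le\gamma.$$
*In the generic group model, a reader who has $Z$ and all $N$ helpers and makes $Q$ group calls distinguishes the $N$ keys from fresh uniform strings with advantage at most $\mathrm{poly}(N,Q,\Lambda)(\gamma+2^{-\kappa})$.*

*Proof.* Treat $Z$ and the challenge strings as part of the reader, and apply Lemma 3. Now answer every array query with the empty set. The queries of this run are independent of the readings given $Z$. So the probability that some true answer is nonempty is at most $N\gamma$ times the number of queries. With empty answers, the output has the same distribution whether the challenge consists of the keys or of fresh strings. ∎

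The hypothesis says that the source has fuzzy min-entropy [14] at radius $c$. Some such hypothesis is needed, since a guess within distance $1$ recovers the key.

The corollary also handles $t$ Hamming errors on $\{0,1\}^d$, including $t$ linear in $d$. It suffices that Hamming balls of radius $(2+\varepsilon)t$ have negligible mass, for a constant $\varepsilon>0$. To see this, scale the cube by $t^{-1/2}$ and choose $c>1$ with $2c^2<2+\varepsilon$. Two independent samples conditioned on a Euclidean ball of radius $c$ have mean Hamming distance at most $2c^2t$. By Markov's inequality, some Hamming ball of radius $(2+\varepsilon)t$ then contains a constant fraction of the mass of the Euclidean ball.

## 5. A Lower Bound for Hashing Alone

We now replace the group by a random oracle $H$. This model contains every scheme built from LSH or locality sensitive filters together with an ideal cryptographic hash. As in Theorem 4, only oracle calls are counted.

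**Theorem 7.** *Fix $c>1$, and let $d$ be large. There is a scaled Boolean cube $X\subset\mathbb R^d$ with the following property. Consider any one-record $(1,c)$-NN index in the random oracle model with failure probability at most $1/3$, in which Publish and Search make $\mathrm{poly}(d)$ oracle calls. For some $Q=\mathrm{poly}(d)$, if the index is $(Q,q,\delta)$-private, then*
$$\delta\ge2/5-qe^{-d/8}.$$

The proof combines the heavy query method of [2, 17] with the expansion argument behind LSH lower bounds [19].

*Proof.* Put $\pi=1/(32c^2)$ and $\rho=1-2\pi$. Scale the cube so that Hamming distance $2\pi d$ corresponds to Euclidean distance $1$. A ball of radius $c$ then has Hamming diameter at most $d/4$, and hence measure at most $e^{-d/8}$.

Let $x$ be uniform, and obtain $y$ by flipping each bit of $x$ with probability $\pi$. Then $\|x-y\|\le1$ with probability $1-o(1)$.

Add to Publish a dummy call named $\mathrm{out}(x)$. Let Search end with the dummy call $\mathrm{out}(x')$ whenever it reports $x'$. Let $T$ bound the number of calls of each algorithm, and let $P$ be the set of calls made by Publish. Set
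$$\nu=\frac1{10T^2},\qquad\chi=\frac{1-\rho^2}{1+\rho^2},\qquad\mu=\Big(\frac{\nu^2}{20T^2}\Big)^{1/\chi}.$$

*The reader.* She builds sets $\emptyset=W_0\subseteq\dots\subseteq W_T$ of calls whose answers she knows. In round $i<T$, consider a *trial run* of Search on the published string, which uses the true answers on $W_i$ and fresh random answers elsewhere. For $a\notin W_i$, let $f_a(y')$ be the probability that the trial run on query $y'$ makes the call $a$. Then $\sum_af_a\le T$.

Call $a$ *heavy* if $\mathbb Ef_a\ge\mu$, where the mean is over uniform $y'$, and *light* otherwise. The reader makes all heavy calls and adds them to form $W_{i+1}$. In total she makes at most $T^2/\mu=\mathrm{poly}(d)$ calls. She also computes
$$E_i=\{x':T_\rho f_a(x')\ge\nu\text{ for some light }a\}.$$
By hypercontractivity and $0\le f_a\le1$, the measure of $E_i$ is at most
$$\nu^{-2}\sum_{a\text{ light}}\|T_\rho f_a\|_2^2\le\nu^{-2}\sum_{a\text{ light}}(\mathbb Ef_a)^{1+\chi}\le\frac{T\mu^\chi}{\nu^2}=\frac1{20T}.$$
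She outputs $E=\bigcup_{i<T}E_i\cup\{x':\mathrm{out}(x')\in W_T\}$. For large $d$ this set has measure at most $1/10$.

*The set usually contains $x$.* Condition on $x$, on the coins of Publish, and on $H$ restricted to $P\cup W_i$. The other values of $H$ are uniform. So the real run of Search on $y$ can be coupled with the trial run, up to and including its first call in $P\setminus W_i$. If $x\notin E_i$, that call exists and is light with probability at most
$$\sum_{a\in P\setminus W_i,\ a\text{ light}}T_\rho f_a(x)\le T\nu.$$
Over all rounds, this accounts for probability at most $T^2\nu=1/10$.

Suppose that this first call is never light. Then each round learns a new call common to Publish and the real run, as long as one remains unknown. So $W_T$ contains all common calls, and these include $\mathrm{out}(x)$ if Search succeeds. Therefore
$$\Pr[x\in E]\ge2/3-o(1)-1/10\ge1/2.$$

*A simulator cannot do this.* When all its ball queries receive empty answers, its run is independent of $x$. The true answers differ from these with probability at most $qe^{-d/8}$. So it outputs a set of measure at most $1/10$ containing $x$ with probability at most $1/10+qe^{-d/8}$. Comparing the two probabilities gives the bound on $\delta$. ∎

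## 6. Related Work

**Similarity search.** LSH is due to Indyk and Motwani [16]. Polynomial space structures with fast queries appear in [16, 18]. Ternary hashing, the wildcard band and the exponent $c^2/(c^2-1)$ come from [21], which considers neither privacy nor malformed queries.

**Obfuscating proximity.** Dodis and Smith [13] obfuscate Hamming proximity for secrets of high entropy. Galbraith and Zobernig [15] treat Hamming balls drawn from suitable distributions, under a subset product assumption. Bitansky et al. [7] obtain worst-case guarantees from multilinear maps, through general obfuscation, with no gap between the two radii. To our knowledge, Theorem 4 gives the first Euclidean near neighbor index with worst-case simulation at constant approximation that uses neither multilinear maps nor general obfuscation.

**Obfuscating patterns.** Our lock is from [5]. Its analysis by linear forms, and the view of it as a test on large subsets, were developed in [3, 4]. These works do not relate the subset tests to a metric. Theorem 1(b) supplies that relation.

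**Fuzzy extractors.** Fuller, Reyzin and Smith [14] introduced fuzzy min-entropy and showed that it does not suffice for a universal information theoretic extractor. The reusable extractor of Canetti et al. [9] allows arbitrarily correlated readings, but needs structured sources and a sublinear number of errors.

The closest earlier construction is that of Demarest, Fuller and Russell [11]. They place a code offset in the exponent of a group, support a class of structured sources, and exploit confidence information when the source provides it. A ternary hash can be viewed as producing such information for every Euclidean source.

Generic upgrades to reusability and privacy are studied in [10]. Prabhakar, Xu and Saxena [20] attack existing Euclidean fuzzy extractors on face embeddings, and propose a scheme that is secure under assumptions on the input distribution.

## 7. Conclusion

We have shown that, in the generic group model, ternary hashing yields a Euclidean near neighbor index that can be published for any database. A random oracle does not suffice against the same class of readers. The construction rests on the fact that every large ternary test confines a point to polynomially many balls of nearly the intended radius.

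Several questions remain open. We do not know whether the simulator can be made efficient, or whether the generic group can be replaced by a standard assumption. We also do not know whether a private index in this model can have sublinear query time when $c\le\sqrt2$.

## References

[1] A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. STOC, 2015.

[2] B. Barak and M. Mahmoody-Ghidary. Merkle puzzles are optimal. CRYPTO, 2009.

[3] J. Bartusek, T. Lepoint, F. Ma and M. Zhandry. New techniques for obfuscating conjunctions. EUROCRYPT, 2019.

[4] W. Beullens and H. Wee. Obfuscating simple functionalities from knowledge assumptions. PKC, 2019.

[5] A. Bishop, L. Kowalczyk, T. Malkin, V. Pastro, M. Raykova and K. Shi. A simple obfuscation scheme for pattern-matching with wildcards. CRYPTO, 2018.

[6] N. Bitansky and R. Canetti. On strong simulation and composable point obfuscation. CRYPTO, 2010.

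[7] N. Bitansky, R. Canetti, Y. T. Kalai and O. Paneth. On virtual grey box obfuscation for general circuits. CRYPTO, 2014.

[8] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. Ann. Inst. Fourier 20, 1970.

[9] R. Canetti, B. Fuller, O. Paneth, L. Reyzin and A. Smith. Reusable fuzzy extractors for low-entropy distributions. EUROCRYPT, 2016.

[10] C. Cachet, A. Hamlin, M. Rezapour and B. Fuller. Upgrading fuzzy extractors. IACR ePrint 2023/1941.

[11] L. Demarest, B. Fuller and A. Russell. Code offset in the exponent. IACR ePrint 2018/1005.

[12] Y. Dodis, R. Ostrovsky, L. Reyzin and A. Smith. Fuzzy extractors: how to generate strong keys from biometrics and other noisy data. SIAM J. Comput. 38, 2008.

[13] Y. Dodis and A. Smith. Correcting errors without leaking partial information. STOC, 2005.

[14] B. Fuller, L. Reyzin and A. Smith. When are fuzzy extractors possible? ASIACRYPT, 2016.

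[15] S. Galbraith and L. Zobernig. Obfuscated fuzzy Hamming distance and conjunctions from subset product problems. TCC, 2019.

[16] P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. STOC, 1998.

[17] R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. STOC, 1989.

[18] E. Kushilevitz, R. Ostrovsky and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. STOC, 1998.

[19] R. Motwani, A. Naor and R. Panigrahy. Lower bounds on locality sensitive hashing. SoCG, 2006.

[20] M. Prabhakar, L. Xu and P. Saxena. Model inversion meets cryptographic fuzzy extractors. arXiv:2510.25687.

[21] R. Shinde, A. Goel, P. Gupta and D. Dutta. Similarity search and locality sensitive hashing using ternary content addressable memories. SIGMOD, 2010. arXiv:1006.3514.

[22] V. Shoup. Lower bounds for discrete logarithms and related problems. EUROCRYPT, 1997.

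[23] D. Slepian. The one-sided barrier problem for Gaussian noise. Bell System Tech. J. 41, 1962.

[24] A. Rahimi and B. Recht. Random features for large-scale kernel machines. NIPS, 2007.
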